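# Worst-Case Error of the Regularized Proximal Point Algorithm with Nonincreasing Tikhonov Parameters: the Exponents 2/3, 3/4 and 5/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm $x^k=J_{c_k}((1-t_k)x^{k-1}+t_ku)$ in a Hilbert space when $t_k\le 1/2$ and $t_k/c_k$ is nonincreasing. Its error is bounded in terms of the error of the Tikhonov path, with no further condition on the step sizes. There is one bound for maximal monotone operators and another for subdifferentials. For evenly spread parameters, both are attained up to a constant factor in every regime. With constant steps and $t_k=1/(k+1)$, a path error of order $k^{-\alpha}$, $0<\alpha\le1$, gives the worst-case order $k^{-3\alpha/4}$ for monotone operators and $k^{-5\alpha/6}$ for convex functions. Over all admissible step sizes, the sharp exponent is $2/3$ in both classes.

**Mathematics Subject Classification (2020).** 47H05, 47J25, 65J20, 90C25

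**Key words:** convex minimization, maximal monotone operator, proximal point algorithm, rate of strong convergence, Tikhonov path

## 1. Introduction

Throughout, $T$ is a maximal monotone operator in a real Hilbert space $H$ whose zero set $S=T^{-1}(0)$ is not empty, and $J_c=(I+cT)^{-1}$. A *subdifferential* means $T=\partial f$ with $f$ proper, convex and lower semicontinuous. We fix $u\in H$ and write $p=P_Su$ for the zero nearest to $u$.

The proximal point algorithm converges weakly [14], but need not converge in norm [11]. Building on Lehdili and Moudafi [13], Xu [18] obtained norm convergence for the iteration

$$x^k=J_{c_k}\big((1-t_k)x^{k-1}+t_ku\big),\qquad k\ge1. \tag{1.1}$$

Its $k$th step is a contraction. The fixed point of this contraction is $v(\mu_k)$, where

$$\mu_k=t_k/c_k,\qquad v(\mu)=J_{1/\mu}u .$$

The curve $v$ is the *Tikhonov path*, and it tends to $p$ as $\mu\to0$. Thus (1.1) takes one step towards each regularized solution instead of computing it. We ask how much accuracy this loses.

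The hypotheses of [18] were later relaxed; see [3, 17], and [10] for continuous time. Quantitative work on such schemes has given rates for the residual [4, 8, 9], rates of metastability [12, 15], and norm rates under Hölder error bounds [1]. The classical way to compare $x^k$ with the path is to add up the increments $\|v(\mu_k)-v(\mu_{k-1})\|$, as in [18, Theorem 3.2]. The resulting estimate does not even give convergence for constant steps and $t_k\sim1/k$, the choice singled out in [18].

Our aim is to find the exact order of the loss. We assume throughout that

$$0<t_k\le\tfrac12,\qquad c_k>0,\qquad \mu_{k+1}\le\mu_k. \tag{1.2}$$

Call a run of consecutive indices a *stage* if $\sum t_k\le2$ over it, and a *full stage* if also $\sum t_k\ge1$. A stage has a *length* $\ell$, the number of its indices, and a *drop* $L=\log(\mu_{\rm first}/\mu_{\rm last})$.

Suppose that $\|u-p\|\le1$ and that the path is within $\delta$ of $p$ for $\mu\le2\mu_{\rm first}$. We prove that the stage adds an error of at most $22\,\delta A$, where $A$ is

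$$A_{\rm mon}=1+\min\Big\{\ell^{1/2},\ \delta^{-1/3},\ (L/\delta)^{1/4}\Big\} \tag{1.3}$$

for maximal monotone operators, and

$$A_{\rm cvx}=1+\min\Big\{\ell^{1/2},\ \delta^{-1/3},\ (L/\delta)^{1/6}+L^{1/2}\Big\} \tag{1.4}$$

for subdifferentials. We then show that both bounds are attained, up to a constant, on every full stage whose parameters are evenly spread. This covers all $\delta\in(0,1]$, $L\ge0$ and $\ell\ge2$. Exact worst-case rates follow for power-law parameters, including vanishing and unbounded step sizes.

Several ingredients have precedents. Comparing an iteration with frozen points of the path on short blocks is the method of Ziliotto's Tauberian theorem [19]. Our interpolation between two such points uses the identity behind the transportation formula of [7]. Prescribing part of a graph and then extending it is standard in worst-case analysis [16]. Orbits that keep turning into new directions are familiar from counterexamples to strong convergence [2, 11].

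## 2. Preliminaries

Put $h_k=t_k/(1-t_k)\le2t_k$ and $\Pi_{m,n}=\prod_{k=m+1}^n(1-t_k)$. The iterates and the path are characterized by

$$\mu_k\Big(u-x^k-\frac{x^k-x^{k-1}}{h_k}\Big)\in Tx^k,\qquad a(\mu):=\mu\,(u-v(\mu))\in Tv(\mu). \tag{2.1}$$

Nonexpansiveness gives $\|v(\mu)-p\|\le\|u-p\|$. The convergence $v(\mu)\to p$ as $\mu\to0$ is classical [6]. Four lemmas will be needed.

LEMMA 2.1. *Suppose $p=0$, and let $W(\mu)=\langle u,v(\mu)\rangle-\frac12\|v(\mu)\|^2$. Then $W$ is nondecreasing, $0\le W(\mu)\le\|u\|\,\|v(\mu)\|$, and*

$$0\le\langle v(\mu)-v(\nu),a(\mu)-a(\nu)\rangle\le(\mu-\nu)\big(W(\mu)-W(\nu)\big).$$

*Proof.* The inner product is nonnegative by monotonicity, and it equals

$$(\mu-\nu)(W(\mu)-W(\nu))-\tfrac12(\mu+\nu)\|v(\mu)-v(\nu)\|^2.$$

Since $0\in T0$, we also have $\langle u-v(\mu),v(\mu)\rangle\ge0$. All the assertions follow. □

LEMMA 2.2. *If $\{x^k\}$ satisfies (1.1) and $y^k=J_{c_k}((1-t_k)y^{k-1}+t_ku+e^k)$, then*

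$$\|x^n-y^n\|\le\Pi_{m,n}\|x^m-y^m\|+\sum_{k=m+1}^n\Pi_{k,n}\|e^k\|.$$

This is immediate from the nonexpansiveness of $J_{c_k}$. It also extends every upper bound below to the inexact algorithm of [18].

LEMMA 2.3. *Let $y_k,b_k,q_k\ge0$, $y_1=0$, and $y_k^2\le y_k(y_{k-1}+b_k)+q_k$ for $k\ge2$. Then*

$$y_n\le\sum_{k=2}^nb_k+\Big(2\sum_{k=2}^nq_k\Big)^{1/2}.$$

*Proof.* The hypothesis implies $y_k^2\le(y_{k-1}+b_k)^2+2q_k$. Use induction and the inequality $((b+\sqrt q)^2+q')^{1/2}\le b+\sqrt{q+q'}$. □

LEMMA 2.4. *Let $\mathcal G$ be a nonempty set of pairs $(P,g)\in H\times H$, and let $\Omega$ be the closed convex hull of the points $P$.*

(i) *If $\mathcal G$ is monotone, it lies in the graph of a maximal monotone $T$ with $D(T)\subset\Omega$.*

(ii) *If numbers $F$ can be attached to the pairs so that $F'\ge F+\langle g,P'-P\rangle$ for any two pairs, then such a $T$ can be chosen to be a subdifferential.*

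(iii) *In either case, $g\in TP$ implies $g+n\in TP$ for every outer normal $n$ to $\Omega$ at $P$.*

*Proof.* For (i), see [5, Chapter II]. For (ii), take $f(z)=\sup\{F+\langle g,z-P\rangle\}$ on $\Omega$ and $f=+\infty$ elsewhere. In (iii), the pair $(P,g+n)$ is monotonically related to the graph of $T$, so maximality applies. □

## 3. The Error Estimates

When we consider a single stage, we number its indices $1,\dots,\ell$ and write $x^0$ for the iterate that precedes it.

THEOREM 3.1. *Assume (1.2), and let $R>0$ and $0<\delta\le1$. Suppose that*

(i) *the indices $1,\dots,\ell$ form a stage with drop $L$,*

(ii) *$\|u-p\|\le R$,*

(iii) *$\|v(\mu)-p\|\le\delta R$ for $0<\mu\le2\mu_1$.*

*Then*

$$\|x^\ell-p\|\le\Pi_{0,\ell}\|x^0-p\|+22R\,\delta A_{\rm mon}. \tag{3.1}$$

*Proof.* Replacing $T$ by $z\mapsto R^{-1}T(p+Rz)$, we may assume $p=0$ and $R=1$. Write $v^k=v(\mu_k)$, $a^k=a(\mu_k)$ and $W_k=W(\mu_k)$.

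Let $\{z^k\}$ be the orbit of (1.1) with $z^0=v^1$, so that $z^1=v^1$. By Lemma 2.2,

$$\|x^\ell\|\le\Pi_{0,\ell}\|x^0\|+\delta+\|z^\ell\|.$$

It therefore suffices to show that $\|z^\ell\|\le21\delta A_{\rm mon}$. If $L=0$, the orbit $\{z^k\}$ is constant, so we assume $L>0$.

Put $d_k=z^k-z^{k-1}$. By (2.1) and monotonicity, $\langle d_k,z^k-v^k\rangle\le0$. Moreover,

$$\tfrac12\big(\|z^k\|^2-\|z^{k-1}\|^2\big)\le\langle d_k,z^k-v^k\rangle+\delta\|d_k\|-\tfrac12\|d_k\|^2. \tag{3.2}$$

The right side is at most $\delta^2/2$. Hence

$$\|z^\ell\|\le\delta\,\ell^{1/2}. \tag{3.3}$$

For the other two terms of (1.3), let

$$N=1+\min\{\delta^{-1/3},(L/\delta)^{1/4}\}.$$

Give each index $k\ge2$ the weight $t_k+L^{-1}\log(\mu_{k-1}/\mu_k)$. The total weight is at most $3$. Collect consecutive indices until their weight exceeds $1/N$, split off the last one, and repeat. This divides $\{2,\dots,\ell\}$ into at most $7N$ blocks, each of which is a single index or has weight at most $1/N$.

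Consider a block $\{i+1,\dots,j\}$. Choose $1=\lambda_i\ge\dots\ge\lambda_j=0$ with $\mu_k=\lambda_k\mu_i+(1-\lambda_k)\mu_j$, and put

$$\bar v^k=\lambda_kv^i+(1-\lambda_k)v^j,\qquad \bar a^k=\lambda_ka^i+(1-\lambda_k)a^j,\qquad \rho_k=c_k\lambda_k(1-\lambda_k)(\mu_i-\mu_j).$$

We have $0\le\rho_k\le c_k(\mu_k-\mu_j)=t_k(1-\mu_j/\mu_k)$. In particular $\rho_j=0$, and for both kinds of block

$$\sum_{k=i+1}^j\rho_k\le\frac1N\min\Big\{1,\frac LN\Big\}\le\delta N^2. \tag{3.4}$$

Let $g^k=((1-t_k)z^{k-1}+t_ku-z^k)/c_k\in Tz^k$. Average the monotonicity inequalities of $(z^k,g^k)$ against $(v^i,a^i)$ and $(v^j,a^j)$, with weights $\lambda_k$ and $1-\lambda_k$. This gives

$$0\le\langle z^k-\bar v^k,g^k-\bar a^k\rangle+\lambda_k(1-\lambda_k)\langle v^i-v^j,a^i-a^j\rangle .$$

Since $c_k\bar a^k=t_k(u-\bar v^k)-\rho_k(v^i-v^j)$, the anchor $u$ cancels:

$$c_k(g^k-\bar a^k)=(1-t_k)(z^{k-1}-\bar v^k)-(z^k-\bar v^k)+\rho_k(v^i-v^j).$$

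With $y_k=\|z^k-\bar v^k\|$, Lemma 2.1 now yields

$$y_k^2\le y_k\big(y_{k-1}+\|\bar v^k-\bar v^{k-1}\|+2\delta\rho_k\big)+\rho_k(W_i-W_j).$$

In each block $\bar v^k$ moves monotonically along a segment of length at most $2\delta$. Also $\sum\rho_k\le2$, and the nonnegative differences $W_i-W_j$ add up to at most $\delta$. Lemma 2.3 and (3.4) give

$$y_\ell\le14N\delta+4\delta+\sqrt2\,N\delta.$$

Therefore $\|z^\ell\|\le21N\delta$. Together with (3.3), this proves the theorem. □

For a subdifferential, the iterates spend energy whenever they move. This leads to a different estimate.

THEOREM 3.2. *If, in Theorem 3.1, $T$ is a subdifferential, then (3.1) holds with $A_{\rm cvx}$ in place of $A_{\rm mon}$.*

*Proof.* Keep the notation and normalization of the preceding proof, with $L>0$. In view of the bounds obtained there, it suffices to show that

$$\|z^\ell\|\le\delta+7\delta\big((L/\delta)^{1/6}+L^{1/2}\big). \tag{3.5}$$

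Let $T=\partial f$ with $f(0)=\min f=0$. For $r>0$ define

$$\Phi_r(z)=rf(z)+\tfrac12\|z-u\|^2,\qquad m(r)=\min\Phi_r,\qquad\varphi(r)=f(v(1/r)).$$

The function $m$ is concave, and $\varphi(r)$ is a supergradient of $m$ at $r$. So $\varphi$ is nonnegative and nonincreasing, and $m'=\varphi$ almost everywhere.

Put $r_k=1/\mu_k$. For $r\ge r_1/2$, the subgradient inequality gives $r\varphi(r)\le\langle u-v(1/r),v(1/r)\rangle\le\delta$. Since $m\le\frac12\|u\|^2$, we also have $\int_{r_1}^\infty\varphi\le W_1\le\delta$. Consequently, for $0<\sigma\le\frac12$,

$$\int_{r_1}^\infty\big[\varphi((1-\sigma)r)-\varphi(r)\big]dr=\frac{\sigma}{1-\sigma}\int_{r_1}^\infty\varphi+\frac1{1-\sigma}\int_{(1-\sigma)r_1}^{r_1}\varphi\le6\sigma\delta. \tag{3.6}$$

The energies before and after step $k$ are

$$G_k=\Phi_{r_k}(z^{k-1})-m(r_k),\qquad E_k=\Phi_{r_k}(z^k)-m(r_k).$$

By (2.1), $-d_k/h_k\in\partial\Phi_{r_k}(z^k)$. Hence

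$$\langle d_k,z^k-v^k\rangle\le-h_kE_k,\qquad \|d_k\|^2\le h_k(G_k-E_k).$$

Fix $\varepsilon>0$ and put $Z_k=(G_k+\varepsilon)/(E_k+\varepsilon)\ge1$. We claim that

$$\tfrac12\big(\|z^k\|^2-\|z^{k-1}\|^2\big)\le h_k\varepsilon+\delta^2\log Z_k. \tag{3.7}$$

If $Z_k\ge2$, this holds because the left side is at most $\delta^2/2$. If $Z_k\le2$, it follows from (3.2) and

$$\delta\|d_k\|\le h_k(E_k+\varepsilon)+\tfrac14\delta^2(Z_k-1)\le h_k(E_k+\varepsilon)+\delta^2\log Z_k .$$

Next we bound the growth of the energy between two steps. The function $G(r)=\Phi_r(z^{k-1})-m(r)$ is nonnegative, with $G(r_{k-1})=E_{k-1}$ and $G(r_k)=G_k$. Concavity of $m$ gives

$$0\le G((1-\sigma)r)\le G(r)-\sigma rf(z^{k-1})+\sigma r\varphi((1-\sigma)r).$$

As $G'=f(z^{k-1})-\varphi$ almost everywhere, it follows that

$$\frac{d}{dr}\log(G(r)+\varepsilon)\le\frac1{\sigma r}+\frac{\varphi((1-\sigma)r)-\varphi(r)}{\varepsilon}.$$

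Integrate over $[r_{k-1},r_k]$ and sum. Using $E_1=0\le E_\ell$ and (3.6), we find

$$\sum_{k=2}^\ell\log Z_k\le\sum_{k=2}^\ell\log\frac{G_k+\varepsilon}{E_{k-1}+\varepsilon}\le\frac L\sigma+\frac{6\sigma\delta}{\varepsilon}.$$

Now take $K=2L+(L/\delta)^{1/3}$, $\sigma=L/K$ and $\varepsilon=\delta^2K$. The last expression is at most $7K$. Since $\sum h_k\le4$, summing (3.7) gives $\|z^\ell\|^2\le\delta^2(1+22K)$, which implies (3.5). □

To pass to the whole sequence, cut $\{1,\dots,n\}$ into stages $I_0,I_1,\dots$, working backwards from $n$, so that all but possibly the earliest are full. Let $n_j=\max I_j$. Let $\delta_j$ be an admissible value of $\delta$ for $I_j$, and let $A_j$ be the corresponding factor. Then

$$\|x^n-p\|\le\Pi_{0,n}\|x^0-p\|+22R\sum_j\Pi_{n_j,n}\,\delta_jA_j,\qquad \Pi_{n_j,n}\le e^{-j}. \tag{3.8}$$

COROLLARY 3.3. *Assume (1.2), $\sum t_k=\infty$ and $\mu_k\to0$. Then $x^n\to p$. If, for some $0<\beta<3/2$,*

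$$\sup_{\mu\le2\mu_k}\|v(\mu)-p\|=O(\Pi_{0,k}^{\beta}),$$

*then $\|x^n-p\|=O(\Pi_{0,n}^{2\beta/3})$.*

*Proof.* We always have $\delta_jA_j\le2\delta_j^{2/3}\le2$. For fixed $j$ we may let $\delta_j\to0$ as $n\to\infty$, so (3.8) gives convergence.

Across a stage, $\Pi_{0,k}$ changes by a factor of at most $e^4$. Under the last hypothesis, the $j$th term of (3.8) is therefore at most

$$C\,\Pi_{n_j,n}\Pi_{0,n_j}^{2\beta/3}\le C\,\Pi_{0,n}^{2\beta/3}e^{-(1-2\beta/3)j}.$$

Summing over $j$ completes the proof. □

## 4. The Worst Case

Let $\kappa\ge2$. We call a full stage *$\kappa$-even* if

$$t_k\le\frac\kappa\ell\quad(1\le k\le\ell),\qquad \frac{Lt_k}{\kappa}\le\log\frac{\mu_{k-1}}{\mu_k}\le\kappa Lt_k\quad(2\le k\le\ell).$$

For any $\ell\ge2$ and $L\ge0$, the choice $t_k=1/\ell$ with geometric $\mu_k$ is $2$-even.

THEOREM 4.1. *Consider a $\kappa$-even full stage satisfying (1.2). Let $0<\delta\le1$, and let $A$ be $A_{\rm mon}$ or $A_{\rm cvx}$. There are a Hilbert space $H$, a maximal monotone operator $T$ (a subdifferential when $A=A_{\rm cvx}$), and a point $u$ with $\|u-p\|=1$, such that*

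(i) *$\|v(\mu)-p\|\le\delta$ for all $\mu>0$, and $v(\mu)=p$ for $\mu\le\mu_\ell/2$,*

(ii) *$\|x^\ell-p\|\ge\delta A/C_\kappa$ for every $x^0\in D(T)$, in particular for $x^0=p$.*

*The constant $C_\kappa$ depends only on $\kappa$. If $L\le\kappa$, one can take $\dim H\le3$.*

*Proof.* Below, $C$ denotes constants depending only on $\kappa$, and $\epsilon\le1/4$ is a sufficiently small positive number depending only on $\kappa$. Put

$$M=4\kappa+2,\qquad d=\frac{\delta}{10+4M},\qquad N=\epsilon(A-1),\qquad\psi=Nd .$$

Suppose first that $N<1/\epsilon$, so that $A\le1+\epsilon^{-2}$. Take $H=\mathbb R$ and $u=1$. Let $f(z)=\mu_\ell z/2$ on $[0,\delta/2]$ and $f=+\infty$ elsewhere. Then $p=0$ and (i) holds. Every step of the stage fixes $\delta/2$, so $x^\ell\ge(1-e^{-1})\delta/2$. This proves (ii).

From now on $N\ge1/\epsilon$, which forces $L>0$. In the convex case, (1.4) gives

$$N^2\le L\qquad\text{or}\qquad\psi^2N^4\le\epsilon dL. \tag{4.1}$$

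In both cases, (1.3), (1.4) and (4.1) give

$$N^2\le\epsilon\ell,\qquad\psi^2\le\epsilon\,\frac dN\min\Big\{1,\frac LN\Big\}. \tag{4.2}$$

The operator will have one coordinate that records time. In the remaining coordinates, the path moves at distance $O(d)$ from the origin and keeps the iterates at distance about $\psi$.

*Step 1: time.* Put $\tau_0=0$ and $\tau_k=h_1+\dots+h_k\le4$. Let $s:\mathbb R\to\mathbb R$ be piecewise linear, with $s(\tau_k)=-\log\mu_k$ for $1\le k\le\ell$ and with slope $L$ outside $[\tau_1,\tau_\ell]$. Then $L/(2\kappa)\le\dot s\le\kappa L$. Put $\mu(\tau)=e^{-s(\tau)}$.

For two times $\tau,\tau'$, write $\mu=\mu(\tau)$, $\mu'=\mu(\tau')$, $\eta=\tau'-\tau$, $\theta=N\eta$, and

$$B=d\int_\tau^{\tau'}\Big(1-\frac{\mu(r)}{\mu}\Big)dr .$$

Estimate the integrand on the half of the interval farther from $\tau$, and then use (4.2). For either sign of $\eta$ this gives

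$$B\ge\frac{d\,|\eta|}{16\kappa}\min\{1,L|\eta|\},\qquad\psi^2\min\{1,\theta^2\}\le16\kappa\epsilon B. \tag{4.3}$$

*Step 2: the curves.* If $L\le\kappa$, let $H_0=\mathbb R^2$ and $Y(a)=(\cos a,\sin a)$. Otherwise let $H_0=L^2(\mathbb R)$ and $Y(a)=(2/\pi)^{1/4}e^{-(\,\cdot\,-a)^2}$. Then $\langle Y(a),Y(a+\theta)\rangle=\chi(\theta)$, where $\chi(\theta)=\cos\theta$ or $e^{-\theta^2/2}$, respectively. In both cases $\|Y\|=\|Y'\|=1$ and $\|Y''\|\le2$. Define

$$y(\tau)=\psi Y(N\tau),\qquad w(\tau)=Md\,Y'(N\tau),\qquad b=-(y+\dot y).$$

Differentiating $\chi$, we obtain

$$\begin{aligned}
\langle b(\tau),y(\tau')-y(\tau)\rangle&=\psi^2\big(1-\chi(\theta)+N\chi'(\theta)\big),\\
\langle b(\tau),w(\tau')-y(\tau)\rangle&=\psi^2\beta(\theta),\qquad \beta:=1+M\chi''-\tfrac MN\chi' .
\end{aligned} \tag{4.4}$$

For $|\theta|\le\frac12$ we have $\chi''\le-\frac58$ and $|\chi'|\le\frac12$. As $N\ge4$, it follows that $\beta\le1-M/2=-2\kappa$ there. Everywhere $\beta\le C$. Thus (4.3) gives

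$$\psi^2\big(\beta(\pm\theta)+2\kappa\big)\le C\epsilon B,\qquad\psi^2(1-\chi(\theta))\le C\epsilon B. \tag{4.5}$$

In $H=\mathbb R\times H_0$, let $\mathcal G$ consist of the following points and values:

$$\begin{aligned}
V(\tau)&=(-d\tau,\,w(\tau))&&\text{with value }\mu(\tau)\,(1,0),&&-1\le\tau\le\tau_\ell,\\
X(\tau)&=(\xi(\tau),\,y(\tau))&&\text{with value }\mu(\tau)\,(1,b(\tau)),&&0\le\tau\le\tau_\ell .
\end{aligned}$$

The Lipschitz function $\xi$ is chosen in Steps 3 and 4. It will satisfy

$$0\le\xi(\tau)+d\tau\le d,\qquad|\dot\xi+d|\le d/2. \tag{4.6}$$

*Step 3: the monotone case.* Take $\xi(\tau)=-d\tau$. Consider two pairs of $\mathcal G$ at times $\tau\le\tau'$. The first coordinate contributes $(\mu-\mu')d\eta\ge\mu B$ to their monotonicity product.

For two $V$-points there is no other contribution. For a $V$-point and an $X$-point, the contribution of $H_0$ is $-\mu\psi^2\beta(\theta)$ or $-\mu'\psi^2\beta(-\theta)$. By (4.5), this is at least $-C\epsilon\mu B$.

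For two $X$-points the contribution of $H_0$ is

$$-(\mu+\mu')\psi^2(1-\chi(\theta))-(\mu-\mu')N\psi^2\chi'(\theta).$$

The first term is at least $-C\epsilon\mu B$. The second is nonnegative for the Gaussian curve. For the circle it is at least $-\kappa\epsilon(\mu-\mu')d\eta$, because $N^2\psi^2\le\epsilon dL\le\kappa\epsilon d$.

Hence $\mathcal G$ is monotone when $\epsilon$ is small.

*Step 4: the convex case.* Put $Q=N^2\psi^2$ and $\lambda=\max\{1,N^2/L\}$. By (4.1),

$$\lambda Q\le\epsilon d\qquad\text{if }\lambda>1. \tag{4.7}$$

Define

$$E(\tau)=Q\int_\tau^\infty\Big(\frac{\mu(r)}{\mu(\tau)}\Big)^\lambda dr,\qquad\xi(\tau)=-d\tau+(\lambda-1)E(\tau).$$

Then

$$0<E\le\frac{2\kappa Q}{\lambda L}\le2\kappa\psi^2,\qquad \dot E=\lambda\dot sE-Q,\qquad|\dot E|\le CQ.$$

So (4.6) follows from (4.7). Attach to $V(\tau)$ and $X(\tau)$ the numbers

$$F_V(\tau)=d\int_\tau^\infty\mu(r)\,dr,\qquad F_X(\tau)=F_V(\tau)+\lambda\mu(\tau)E(\tau).$$

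Differentiation shows that $\dot F_X=\mu(\tau)(\dot\xi-Q)$.

For $P$ at time $\tau$ and $P'$ at time $\tau'$, in either order, put

$$\Delta(P,P')=\mu^{-1}\big(F'-F-\langle g,P'-P\rangle\big).$$

From (4.4) we compute

$$\begin{aligned}
\Delta(V,V')&=B,\\
\Delta(X,V')&=B-E(\tau)-\psi^2\beta(\theta),\\
\Delta(V,X')&=B+E(\tau')\big(1-\lambda(1-\mu'/\mu)\big),\\
\Delta(X,X')&=\int_\tau^{\tau'}\Big(1-\frac{\mu(r)}\mu\Big)(-\dot\xi(r))\,dr-\psi^2(1-\chi(\theta))+Q\Gamma,
\end{aligned}$$

where

$$\Gamma=-\frac{\chi'(\theta)}N-\int_\tau^{\tau'}\frac{\mu(r)}\mu\,dr=\frac Bd-\frac{\theta+\chi'(\theta)}N. \tag{4.8}$$

We must show that all four quantities are nonnegative. This is clear for the first. For the second it follows from $E\le2\kappa\psi^2$ and (4.5).

For the third, only the case $\lambda(1-\mu'/\mu)>1$ needs attention. Then $\lambda=N^2/L>1$ and $\eta>0$. Since $1-\mu'/\mu\le\kappa\min\{1,L\eta\}$, we also have $\kappa N^2\eta>1$. By (4.7) and (4.3),

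$$\lambda E(\tau')(1-\mu'/\mu)\le C\lambda\psi^2\min\{1,L\eta\}\le C\lambda Q\,\eta\min\{1,L\eta\}\le C\epsilon B .$$

In the fourth quantity, the integral is at least $B/2$ by (4.6). In view of (4.5), it remains to prove that $Q\Gamma\ge-C\epsilon B$. If $\eta\le0$, then $\theta+\chi'(\theta)\le0$ and so $\Gamma\ge0$. If $\eta>0$, then

$$\Gamma\ge B/d-2\eta\min\{1,\theta^2\}, \tag{4.9}$$

and there are two cases.

If $\lambda>1$, then $Q\le\epsilon dL/N^2$ and $L<N^2$. Hence $Q\min\{1,\theta^2\}\le\epsilon d\min\{1,L\eta\}$. The claim follows from (4.9) and (4.3).

If $\lambda=1$, then $L\ge N^2>\kappa$, so the curve is Gaussian and $L\eta\ge\theta$. For $\theta\le1/(32\kappa)$, (4.9) and (4.3) give $\Gamma\ge0$. For larger $\theta$, the first form of (4.8) gives $\Gamma\ge-2\kappa/L$. Then $Q\Gamma\ge-2\kappa\psi^2\ge-C\epsilon B$, again by (4.3).

Thus the hypothesis of Lemma 2.4(ii) holds when $\epsilon$ is small.

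*Step 5: the path.* In either case, let $T$ be given by Lemma 2.4. Put $\mathbf e=(1,0)$, $p=V(\tau_\ell)$ and $u=p+\mathbf e$.

By (4.6), the first coordinate on $\Omega$ is largest at $V(-1)$ and smallest at $p$. By Lemma 2.4(iii), for every $\nu\ge0$ there is therefore a point $V=V(\tau)$ with $\nu\mathbf e\in TV$, and we may take $V=p$ when $\nu\le\mu_\ell$. For $\nu>0$ this means $V=J_{1/\nu}(V+\mathbf e)$, so $\|v(\nu)-V\|\le\|p-V\|$. Hence

$$\|v(\nu)-p\|\le2\|V-p\|\le2(5+2M)d=\delta,$$

and $v(\nu)=p$ for $\nu\le\mu_\ell$. In particular $p=P_Su$, and (i) holds.

*Step 6: the iterates.* The points $X^k=X(\tau_k)$ satisfy $X^k=J_{c_k}((1-t_k)X^{k-1}+t_ku+e^k)$, where

$$\frac{e^k}{t_k}=\Big(\xi(\tau_k)+\frac{\xi(\tau_k)-\xi(\tau_{k-1})}{h_k},\ \frac{y(\tau_k)-y(\tau_{k-1})}{h_k}-\dot y(\tau_k)\Big)-p .$$

Since $d\le\epsilon\psi$ and $N^2h_k\le2\kappa\epsilon$, we have

$$\|e^k\|\le t_k(Cd+\psi N^2h_k)\le C\epsilon\psi\,t_k.$$

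Every point of $\Omega$ has norm at most $(1+C\epsilon)\psi$. Also $\|X^\ell-p\|\ge(1-C\epsilon)\psi$ and $\Pi_{0,\ell}\le e^{-1}$. For $x^0\in D(T)\subset\Omega$, Lemma 2.2 gives

$$\|x^\ell-p\|\ge(1-2e^{-1}-C\epsilon)\psi\ge\psi/5 .$$

As $\psi=\epsilon(A-1)d$ and $A\ge2$, this proves (ii). □

We now derive exact rates. Fix the parameters of (1.1) and a nondecreasing function $\omega:(0,\infty)\to(0,1]$. Let $\mathcal E_n^{\rm mon}$ be the supremum of $\|x^n-p\|$ over all $H,T,u,x^0$ with

$$\|u-p\|\le1,\qquad\|x^0-p\|\le1,\qquad\|v(\mu)-p\|\le\omega(\mu)\quad(\mu>0).$$

Let $\mathcal E_n^{\rm cvx}$ be the same supremum over subdifferentials. The sign $\asymp$ means equality up to positive factors independent of $n$, for large $n$.

THEOREM 4.2. (i) *Let $t_k=a(k+k_0)^{-\gamma}\le\frac12$, $\mu_k=b(k+k_0)^{-\sigma}$ and $\omega(\mu)=\min\{1,\mu^\alpha\}$, where $a,b,\sigma,\alpha>0$, $k_0\ge0$ and $0\le\gamma\le1$. Put*

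$$\varrho_q=\alpha\sigma-\min\Big\{\frac\gamma2,\ \frac{(\alpha\sigma+\gamma-1)_+}{q}\Big\}.$$

*Then*

$$\mathcal E_n^{\rm mon}\asymp n^{-\varrho_4},\qquad\mathcal E_n^{\rm cvx}\asymp n^{-\varrho_6},$$

*provided, when $\gamma=1$, that $a$ exceeds the exponent in question. The lower bounds hold in dimension at most three.*

(ii) *Let $t_k=1/(k+1)$, $c_k=2^k$ and $\omega(\mu)=(\log(e+1/\mu))^{-\alpha}$ with $0<\alpha<3/2$. Then*

$$\mathcal E_n^{\rm mon}\asymp\mathcal E_n^{\rm cvx}\asymp n^{-2\alpha/3}.$$

*In particular, the exponent $2/3$ in Corollary 3.3 cannot be increased, even for subdifferentials.*

*Proof.* (i) On a full stage ending at a large index $m$, all indices are comparable to $m$, and

$$\ell\asymp m^\gamma,\qquad L\asymp m^{\gamma-1},\qquad\omega(2\mu_{\rm first})\asymp\omega(\mu_m/2)\asymp m^{-\alpha\sigma}.$$

The stage is $\kappa$-even, with $L\le\kappa$, for some $\kappa$ independent of $m$. For $\delta\asymp m^{-\alpha\sigma}$, formulas (1.3) and (1.4) give $\delta A\asymp m^{-\varrho}$, where $\varrho$ is $\varrho_4$ or $\varrho_6$.

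For the lower bound, apply Theorem 4.1 to the last stage, with $\delta=\omega(\mu_n/2)$. By part (i) of that theorem, the path obeys the bound $\omega$. Start the algorithm at $p$. For large $n$, the iterate preceding the last stage is a value of a resolvent, so it lies in $D(T)$. Part (ii) of Theorem 4.1 therefore applies.

For the upper bound, the assumptions on $t_k$ provide $\vartheta<1$ such that $\Pi_{m,n}^\vartheta\le C(m/n)^\varrho$ for $1\le m\le n$. The $j$th term of the sum in (3.8) is then at most

$$C\,\Pi_{n_j,n}\,n_j^{-\varrho}\le C\,n^{-\varrho}e^{-(1-\vartheta)j}.$$

Also $\Pi_{0,n}=O(n^{-\varrho})$. Summation gives the result.

(ii) Here $\Pi_{0,k}=1/(k+1)$, and the proof of Corollary 3.3 gives the upper bound. The last stage is $\kappa$-even for a fixed $\kappa$, with $\ell\asymp L\asymp n$ and $\omega(\mu_n/2)\asymp n^{-\alpha}$. Both (1.3) and (1.4) are then of order $n^{\alpha/3}$. Theorem 4.1 gives the lower bound as before. □

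*Remark 4.3.* The extremal operator above depends on $n$, but a single operator in infinite dimension is almost as slow. Let $\mathcal E_n$ be either supremum in Theorem 4.2, and let $0<\epsilon_n\to0$. Choose increasing indices $n_j$ with $\epsilon_{n_j}\le4^{-j}$. For each $j\ge1$ take an instance with $p=0$ and error at least $\mathcal E_{n_j}/2$ at step $n_j$, and scale it by $2^{-j}$. The Hilbert sum of these instances is admissible, and its resolvents act componentwise. Its error at step $n_j$ is at least $2^{-j-1}\mathcal E_{n_j}$, so it is not $O(\epsilon_n\mathcal E_n)$.

*Remark 4.4.* The hypothesis $\mu_k\to0$ in Corollary 3.3 cannot be omitted. The fixed point denoted $v_t$ in [18, Theorem 3.1] is $v(t/c)$, so its convergence as $t\to0$ is not uniform in $c>0$, contrary to what is stated there. For the same reason, [18, Theorem 3.2] needs $t_k/c_k\to0$. Indeed, $T=I$ and $c_k=t_k=1/(k+2)$ satisfy its printed hypotheses, while the orbit of $u/2$ is constant and $p=0$.

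*Remark 4.5.* Adding up the increments of the path, as in [18], bounds the error of a stage by a multiple of $\delta+L$. Theorem 3.1 contains this estimate, since $\delta A_{\rm mon}\le\delta+\delta^{3/4}L^{1/4}$.

Theorem 4.2 also compares the parameters $t_k\sim k^{-\gamma}$ with $\gamma<1$, which are allowed in [13], with the choice $t_k\sim1/k$ favoured in [18]. Take constant steps, so that $\sigma=\gamma$, and let $0<\alpha\le1$. The worst-case exponent is

$$\alpha\gamma-\frac{((1+\alpha)\gamma-1)_+}{q},$$

with $q=4$ for monotone operators and $q=6$ for convex functions. For $t_k=1/(k+1)$ it equals $3\alpha/4$ and $5\alpha/6$, respectively.

Hence $1/k$ beats every slower power exactly when $\alpha>1/3$ for monotone operators, and exactly when $\alpha>1/5$ for convex functions. Below these thresholds the best power is $\gamma=1/(1+\alpha)$.
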